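# Exponential Lower Bounds for Double Oracle in Distributionally Robust Tree Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based distributionally robust tree prediction requires solving a zero-sum game in which both players choose arborescences and the payoff is the Hamming loss plus a score. Li et al. [2022] solve this game with the double oracle algorithm and leave its convergence unanalyzed. We show that no polynomial guarantee exists, even for arc-factored scores. We construct graphs with $n$ non-root nodes and $\mathcal O(n)$ arcs on which the algorithm, started from the highest-scoring tree with tolerance $\delta$, takes $2^{\Omega(\min\{n,\sqrt{n/\delta}\})}$ iterations. For exact solution on such sparse graphs, the exponent is optimal up to a constant factor. On complete graphs we obtain $2^{\Omega(n)}$ iterations from a prescribed initial set of at most $n/2$ trees, for $\delta\le 25/n$. Both bounds hold for every choice of equilibria and best responses, and also for single-root dependency trees.

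## 1 Introduction

Structured prediction methods cope with exponentially large output spaces by calling a combinatorial oracle. For trees with arc-factored scores, the oracle is a maximum weight arborescence algorithm. A natural way to use it is constraint generation: solve the problem over a few trees, ask the oracle for a better tree, and repeat.

Li et al. [2022] take this approach to distributionally robust tree structured prediction. Evaluating their surrogate loss amounts to solving a game between a predictor and an adversary, and one of their two solvers is double oracle [McMahan et al., 2003]. They observe that it usually generates few trees, and they note that no bound is known.

There are reasons to expect a polynomial bound. The game has an equilibrium of small support, and it can be solved in polynomial time. It is also very rigid: the players choose from the same set and interact only through the number of arcs they share. Moreover, double oracle never discards a tree and solves each restricted game exactly. We show that it can nevertheless be made to count in binary.

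**Contributions.** (1) We give a covering program with small integer coefficients on which adding the most violated constraint takes exponentially many steps, without ties. (2) We realize it on sparse graphs, starting from the unique highest-scoring tree. This shows that the worst-case number of exact iterations on graphs with at most $5n$ arcs is $2^{\Theta(n)}$, and that a constant tolerance still allows $2^{\Omega(\sqrt n)}$. (3) We realize it on complete graphs, using a prescribed initial set of linear size and tolerance $\mathcal O(1/n)$.

**Paper structure.** Section 2 defines the game and reviews earlier work. Section 3 presents the covering program. Section 4 gives the two lower bounds, and Section 5 extends them. Section 6 discusses what remains open.

## 2 Background and Related Works

### 2.1 The Tree Prediction Game

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with a root $r$ and $n$ other nodes. A *tree* is a spanning arborescence rooted at $r$. Let $d(\hat y,\check y)$ count the nodes whose incoming arcs differ in the trees $\hat y$ and $\check y$. Given arc scores $\psi$, the predictor chooses $\hat y$ to minimize, and the adversary chooses $\check y$ to maximize,

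$$d(\hat y,\check y)+\psi(\check y),\qquad \psi(\check y):=\sum_{a\in\check y}\psi_a. \tag{1}$$

The Hamming loss between incidence vectors is $2d$. So Eq. (1) is half the payoff in Section 3.2 of Li et al. [2022], with $\theta=1$ and the scalar arc feature $2\psi_a$.

Expected payoffs depend only on arc marginals. By Carathéodory's theorem, each player has an optimal mixture of at most $|\mathcal E|+1$ trees. A compact description of the arborescence polytope [Wong, 1980] turns the game into a linear program of polynomial size.

### 2.2 Double Oracle

The algorithm keeps sets $\hat{\mathcal T}$ and $\check{\mathcal T}$ of *known* trees, one for each player. Both start as the same initial set. An iteration with tolerance $\delta\ge0$ has two steps.

1. Compute an optimal predictor mixture $\mathbb P$ for the game restricted to $\hat{\mathcal T}\times\check{\mathcal T}$, and a best response to $\mathbb P$ among all trees. The *gain* of the response is its improvement on the restricted value. Add it to $\check{\mathcal T}$ if the gain exceeds $\delta$.
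2. Compute an optimal adversary mixture $\mathbb Q$ for the updated restricted game, and a best response to $\mathbb Q$. Add it to $\hat{\mathcal T}$ if its gain exceeds $\delta$.

The algorithm stops when an iteration adds nothing. The case $\delta=0$ is Algorithm 1 of Li et al. [2022], whose experiments use a constant tolerance. A *run* is any execution, with arbitrary choices among optimal mixtures and best responses.

### 2.3 Lower Bounds for Constraint Generation

Double oracle was applied to adversarial prediction by Wang et al. [2015]. Fathony et al. [2018] and Li et al. [2022] develop marginal formulations as alternatives to it.

The closest lower bounds are those of Zhang and Sandholm [2024] for stochastic and extensive-form games. Their examples that are insensitive to tie-breaking have payoff matrices of exponential rank. Their zero-sum extensive-form example has low rank, as Eq. (1) does, but needs adversarial choices of equilibria and best responses. Li and Huang [2026] show that interior meta-solvers solve that example in linearly many rounds. These examples do not have the form of Eq. (1).

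The cutting-plane method of Kelley [1960] has an exponential example for general convex functions [Nesterov, 2003, Section 3.3.2]. Klein and Young [2015] prove polynomial lower bounds for general oracle-based packing and covering algorithms.

We borrow two ideas. Forcing an algorithm through all binary strings goes back to Klee and Minty [1972], and explicit counters are common in strategy iteration [Friedmann, 2009]. Encoding paths as arborescences by attaching unused nodes to the sink is folklore.

## 3 Method

Both lower bounds simulate the following covering program. All proofs are in Appendix A.

### 3.1 Formulation

Fix $k\ge1$. The variables are $z_j,u_j,m_j\ge0$ for $j\in[k]$, and $m_0:=0$. For parameters $b_A,b_B,h$, consider

$$
\begin{aligned}
\mathsf A_j:&\quad z_j+u_j+m_{j-1}\ge b_A,\\
\mathsf B_j:&\quad u_j+4m_j\ge b_B,\\
\mathsf C(i,Z):&\quad z_i+2\sum_{j\in Z}z_j\ge h+|Z|/k\qquad (i\in[k],\ Z\subseteq\{i+1,\dots,k\}).
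\end{aligned}
$$

For an integer $0\le a<2^k$, write its binary digits as $a_1,\dots,a_k$, least significant first. Let $Z_i(a):=\{j>i:a_j=0\}$. If $a<2^k-1$, let $\mathsf C_a:=\mathsf C(i,Z_i(a))$, where $i$ is the position of the lowest zero of $a$.

The program $\Pi_a$ minimizes the *mass* $\sum_j(z_j+u_j+m_j)$ subject to all $\mathsf A_j$, all $\mathsf B_j$, and $\mathsf C_0,\dots,\mathsf C_{a-1}$.

### 3.2 Counting Property

The constraints $\mathsf A_j$ and $\mathsf B_j$ give $z_j$ the effective cost $\lambda_j:=4^{j-k-1}$. Note that $\sum_j\lambda_j<1/3$. These costs make the optimum spell out the digits of $a$.

**Proposition 1.** *Suppose that $h\ge1$, $b_A\le b_B$ and $b_B\ge\frac43(b_B-b_A+h+1)$. Then $\Pi_a$ has the unique solution*

$$z_j=a_j\Big(h+\frac{|Z_j(a)|}{k}\Big),\qquad m_j=\frac{b_B-b_A+z_j+m_{j-1}}4,\qquad u_j=b_B-4m_j, \tag{2}$$

*of mass $\sum_j[(1-\lambda_j)b_A+\lambda_jb_B+\lambda_jz_j]$. If $a<2^k-1$, the unique most violated constraint is $\mathsf C_a$, and its violation is at least $h$. If $a=2^k-1$, no constraint is violated.*

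In the games below, the variables are rescaled probabilities of predictor trees, and the constraints are adversary trees. Every right-hand side has the form $w+b$. We call $b$ the *offset* of the constraint. The common term $w$, called the *level*, encodes the restricted value.

## 4 Lower Bounds for Arborescences

### 4.1 Sparse Graphs

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $n$ and $\delta\ge0$ satisfy $\kappa:=\min\{n,\sqrt{n/\delta}\}\ge1/c$, where $\kappa=n$ if $\delta=0$. There are a graph with $n$ non-root nodes and at most $5n$ arcs, and arc scores with a unique highest-scoring tree, such that every run started from that tree takes at least $2^{c\kappa}$ iterations. In every iteration but the last, the worst-case payoff of $\mathbb P$ exceeds the value of the game by more than $\delta$.*

The graph has at most $2^{5n}$ trees, so the exponent is tight up to a constant factor when $\delta=\mathcal O(1/n)$. By the last sentence of the theorem, stopping earlier would not return a $\delta$-optimal predictor.

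**Constraints.** Fix integers $k,\Lambda\ge1$ and put

$$\omega:=2\Lambda-1,\qquad \mu:=2\Lambda/\omega,\qquad \beta:=(18\Lambda+1)/\omega.$$

Take the constraints of Section 3 with $b_A=w-1$, $b_B=w$ and $h=w-7$. Add two variables $e,p$ and the constraints

$$\mathsf E:\ (\beta-\mu)e\ge w+1,\qquad \mathsf S:\ p\ge w,\qquad \mathsf L_x:\ 3x+2p\ge w+1,$$

where $x$ ranges over all $z_j,u_j,m_j$. The *loaders* $\mathsf L_x$ make the predictor discover the variables. They become redundant once $\mathsf S$ is known.

**Short paths.** A *segment* is a directed path on $\Lambda$ nodes. The graph has a sink $t$ and the following *short paths* from $r$ to $t$, each passing through nine segments.

- There are 100 *decoys*, whose interior nodes lie on no other short path.
- There is a path $P_x$ for each of the $3k+2$ variables $x$. These paths share their first segment $g$ and are otherwise internally disjoint. The other eight segments of $P_x$ are the *sensors* of $x$.

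**Routes.** A *link* is a directed path with $18\Lambda$ new interior nodes. We add routes from the last node of $g$ to $t$. Consecutive stops on a route are joined by links, and a route traverses each of its sensors completely. Each sensor is used at most once in the following list.

- Each of $\mathsf S,\mathsf A_j,\mathsf B_j$ has its own route. For each variable, the route visits as many sensors as the coefficient of that variable.
- The loaders share an initial part through two sensors of $p$. The branch for $\mathsf L_x$ then visits three sensors of $x$ and goes to $t$.
- The counter has new nodes $J_1,\dots,J_k$. For each $i$, there is a connection from $g$ to $J_i$ through one sensor of $z_i$. For $j\ge2$, there are two connections from $J_{j-1}$ to $J_j$: a single link, and a detour through two sensors of $z_j$. A link joins $J_k$ to $t$.

The variables $z_j,u_j,m_j,p$ need at most $7,5,8,3$ sensors respectively, so there are enough.

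Let $\mathcal H$ be the acyclic graph formed by the decoys, $P_e$ and the routes. Its $r$–$t$ paths through $g$ correspond bijectively to the constraints, with $P_e$ representing $\mathsf E$. The graph $\mathcal G$ consists of $\mathcal H$, all short paths, and a *hub arc* from $t$ to every other non-root node. For an $r$–$t$ path $P$, let $y(P)$ be the tree that uses $P$ and enters all remaining nodes by hub arcs.

**Scores.** Define

$$\alpha:=\frac{\beta}{\beta+100\mu},\quad \gamma:=\frac{100}{\beta+100\mu},\quad N:=\frac{11}{\beta-\mu}+10+9k+\sum_j\lambda_j+10\gamma,\quad \sigma:=\frac\alpha N.$$

Choose arc offsets $b_a$ on $\mathcal H$ whose sum along each path is the offset of its constraint, or zero for a decoy. For the counter, put $-7$ on an arc of the final link and $1/k$ on an arc of each detour. Every other constraint has a private arc to carry its offset.

Let $\tau$ be an integer topological numbering of $\mathcal H$ with $\tau(r)=0$. An arc $a=(u,v)$ of $\mathcal H$ has score

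$$\psi_a=-M(\tau(v)-\tau(u))-\mathbb 1(v\ne t)+\omega\sigma b_a.$$

Hub arcs have score $0$, and all other arcs have score $-M(\tau(t)+1)$. Here and below, $M$ exceeds the range of all payoff terms not involving $M$. A value polynomial in $n$ suffices.

### 4.2 Complete Graphs

Low scores keep the adversary away from unwanted arcs, but they do not affect the predictor. Completing the graph above would therefore destroy the example, and a different construction is needed.

**Theorem 3.** *Let $n\ge196$, $k=\lfloor(n-4)/64\rfloor$ and $0\le\delta\le25/n$. On the complete directed graph with $n$ non-root nodes, there are arc scores and an initial set of at most $n/2$ trees from which every run takes at least $2^k$ iterations.*

**Constraints.** Split $z_j$ and $u_j$ into four copies each, and add variables $v_{j,1},v_{j,2},v_{j,3}$ and $o$. For $l\in[4]$ and $l'\in[3]$, consider

$$
\begin{aligned}
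\mathsf A_{j,l}:&\quad 2\rho+z_{j,l}+(u_{j,1}+\dots+u_{j,4})+m_{j-1}\ge w+48,\\
\mathsf B_{j,l}:&\quad 2\rho+u_{j,l}+m_j\ge w+13,\\
\mathsf T_{j,l,l'}:&\quad 2\rho+z_{j,l}+v_{j,l'}\ge w+32,\\
\mathsf C'(i,Z):&\quad 2z_{i,1}+o+\sum_{j\in Z}\sum_{l}z_{j,l}\ge w+60+2|Z|/k.
\end{aligned}
$$

The first three families contain $20k$ *basic* constraints. Each basic constraint $F$ has its own private variable $\rho=\rho_F$. Write $b_F$ for its offset and $n_F$ for the number of its other variables. Define $\mathsf C'_a$ in the same way as $\mathsf C_a$.

**Graph.** Arrange the non-root nodes on a directed cycle. Designate $32k+2$ *main* nodes, with at least one other node between any two consecutive ones. There is one main node for each variable and one more, called $f$. Their cyclic order starts with

$$o,\quad z_{k,1},\dots,z_{k,4},\quad\dots,\quad z_{1,1},\dots,z_{1,4},\quad f,$$

and continues with the remaining variables in any order. A *skip arc* goes from a main node to the next main node. A *back arc* goes from $f$ to $o$ or to some $z_{j,l}$.

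**Scores.** In this construction, put $\sigma:=1/(144k+4\sum_j\lambda_j)$.

| Arc | Score |
|---|---|
| cycle arc | $0$ |
| skip arc | $-1-\sigma$ |
| $f\to o$ | $-1+60\sigma$ |
| $f\to z_{j,l}$ | $-1+\sigma/(2k)$ |
| $r\to z_{i,1}$ | $-M$ |
| $r\to\rho_F$ | $-M+\sigma(b_F+n_F)$ |
| any other arc | $-3M$ |

**Initial set.** The *rotation* at a node $s$ uses $r\to s$ and cycle arcs elsewhere. The tree of a basic constraint $F$ uses $r\to\rho_F$, skip arcs into the other variables of $F$, and cycle arcs elsewhere. The initial set consists of these $20k$ trees and the $12k$ rotations at the $z$, $u$, $m$ and $v$ nodes.

## 5 Extensions

### 5.1 Dependency Trees

In dependency parsing, the root has exactly one outgoing arc.

**Corollary 4.** *Theorems 2 and 3 remain true when both players are restricted to trees with one root arc.*

### 5.2 Other Initializations

The initial set in Theorem 3 can arise if strategies are cached while the parameters change. Giving the predictor more trees does not help either.

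**Corollary 5.** *Theorem 3 remains true if $\hat{\mathcal T}$ starts as any superset of the initial set, including the set of all trees. If strategy sets are retained between calls, the initial set is produced from one of its trees by fewer than $n/2$ earlier calls with suitable scores.*

## 6 Discussion and Conclusion

We showed that the double oracle solver of Li et al. [2022] has no iteration bound polynomial in $n$ and $1/\delta$, whatever tie-breaking rule it uses. The obstruction lies in the algorithm, since the game itself is solvable in polynomial time through arc marginals.

These are worst-case results. The constants are large and the scores are carefully tuned, so the examples do not conflict with good performance on natural sentences. Theorem 2 uses a sparse graph and a specific initial tree. Theorem 3 uses a prescribed initial set and a small tolerance. We have not settled the case of a complete graph with a single initial tree, or the case of undirected spanning trees.

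## A Technical Proofs

Given nonnegative multipliers on covering constraints, the *load* of a variable is the multiplier-weighted sum of its coefficients. The multipliers are dual feasible if every load is at most one. We use linear programming duality and complementary slackness in this form.

### A.1 Proof of Proposition 1

**Feasibility.** In Eq. (2), $0\le z_j\le h+1$. By induction, $0\le m_j\le(b_B-b_A+h+1)/3$, so $u_j\ge0$. All $\mathsf A_j$ and $\mathsf B_j$ are tight.

Take $a'<a$, and let $j$ be the highest position where the two numbers differ. Then $a_j=1$ and $a'_j=0$. If $j$ is the lowest zero of $a'$, then $\mathsf C_{a'}=\mathsf C(j,Z_j(a))$, which is tight. Otherwise $z_j$ has coefficient two in $\mathsf C_{a'}$, and $2z_j\ge2h\ge h+1$ satisfies it.

**Optimality.** If $a_j=1$, then $\mathsf C(j,Z_j(a))$ belongs to $\Pi_a$. Indeed, it is $\mathsf C_{a'}$ for the number $a'$ obtained by clearing digit $j$ and setting all lower digits.

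Give multiplier $1-\lambda_j$ to $\mathsf A_j$ and $\lambda_j$ to $\mathsf B_j$. Give $\lambda_j$ to $\mathsf C(j,Z_j(a))$ whenever $a_j=1$. Every $u_j$ has load one. So does every $m_j$, because $4\lambda_j=\lambda_{j+1}$ for $j<k$ and $4\lambda_k=1$. The load of $z_j$ is one if $a_j=1$. If $a_j=0$, it is at most

$$1-\lambda_j+2\sum_{i<j}\lambda_i<1.$$

Complementary slackness proves optimality. It also forces every optimum to have $z_j=0$ when $a_j=0$, and to be tight on all constraints with positive multipliers. These equations give Eq. (2). The stated mass is the dual objective.

**Violation.** The violation of $\mathsf C(i,Z)$ is $h-z_i+\sum_{j\in Z}(1/k-2z_j)$. For fixed $i$, it is uniquely maximized by $Z=Z_i(a)$. The maximum is zero if $a_i=1$, and $h+|Z_i(a)|/k$ otherwise. The latter is uniquely largest at the lowest zero of $a$. ∎

### A.2 Proof of Theorem 2

The definitions give $\mu>1$, $9<\beta/\mu\le9.5$, $\beta-\mu>8$ and $\gamma<1$. Hence

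$$\frac1{13}<\alpha<\frac1{11},\qquad 19\le N\le31k,\qquad \sigma<\frac1{209},\qquad \omega\sigma>\frac{\Lambda}{403k}. \tag{3}$$

Set $\Lambda=\lfloor403k\delta\rfloor+1$, so that $\omega\sigma>\delta$. We choose $k$ at the end.

**Step 1: the adversary's responses.** Every tree contains an $r$–$t$ path, and that path uses no hub arc. The terms involving $M$ contribute $-M\tau(t)$ to the score of $y(P)$ if $P$ lies in $\mathcal H$. They contribute at most $-M(\tau(t)+1)$ to any other tree. So every adversary best response is $y(P)$ for some $P$ in $\mathcal H$. We identify $P$ with $y(P)$.

Let $|P|$ be the number of interior nodes of $P$, and let $b(P)\le1$ be its offset. Its score is $-M\tau(t)-|P|+\omega\sigma b(P)$. The unique highest-scoring tree is therefore $P_e$.

Let $\operatorname{ov}(P,P')$ be the number of common interior nodes plus the number of common arcs. Then

$$d(y(P),y(P'))=|P|+|P'|+1-\operatorname{ov}(P,P'). \tag{4}$$

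If $P$ is short and $P'$ lies in $\mathcal H$, the payoff is a constant plus $\omega$ times

$$\sigma b(P')-\operatorname{ov}(P,P')/\omega.$$

We use these normalized payoffs from now on. A normalized gain of at least $\sigma$ exceeds the tolerance. In normalized overlap, sharing $g$ and its root arc counts $\mu$, sharing a sensor counts $1$, and a short path overlaps itself by $\beta$.

**Step 2: restricted games.** In this step and the next, assume that both sets contain $P_e$ and all decoys, that $\hat{\mathcal T}$ contains only short paths, and that $\check{\mathcal T}$ contains only paths of $\mathcal H$. Call $x$ *available* if $P_x\in\hat{\mathcal T}$.

Write the predictor's probability of $P_x$ as $\sigma x$. Let $\xi$ be the vector of variables, with unavailable ones equal to zero, and put $X=\sigma\|\xi\|_1$. A decoy pays $-\beta$ times its predictor probability. A constraint with left-hand side $F(\xi)$ and offset $b$ pays

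$$-\mu X-\sigma(F(\xi)-b).$$

The level of $\xi$ is the largest $w$ at which it satisfies all known constraints. Let $W(X)$ be the largest level attainable with a given $X$. This function is continuous and nondecreasing, and $W(0)=-1$. The predictor maximizes

$$\min\{\beta(1-X)/100,\ \mu X+\sigma W(X)\}.$$

The first term strictly decreases, the second strictly increases, and they cross in $(0,1)$. Thus a mixture is optimal exactly when it is uniform on the decoys, $\xi$ has the largest level $w$ for its mass, and

$$\|\xi\|_1+\gamma w=N. \tag{5}$$

Since $\mu\gamma=1-\alpha$, the restricted value is

$$-\mu\alpha-\alpha\sigma w. \tag{6}$$

The gain of a constraint is $\sigma$ times its violation at level $w$. So the adversary responds with a most violated constraint whenever one is violated.

Suppose that every known constraint contains an available variable. Then an optimal $\xi$ has minimum mass subject to the known constraints at level $w$. Otherwise, spreading the saved mass over the available variables would raise the level. Let $G(w)$ be this minimum mass plus $\gamma w$. The function $G$ is strictly increasing, and Eq. (5) reads $G(w)=N$.

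**Step 3: the predictor's responses.** We show that every best response to an optimal $\mathbb Q$ is a short path.

The adversary guarantees $-\beta/100$ by playing the decoys uniformly. Against $P_e$, the mixture $\mathbb Q$ earns at most $\sigma-\mu\pi$, where $\pi$ is its probability of passing through $g$. By Eq. (3),

$$\pi\le(\beta/100+\sigma)/\mu<1/10.$$

Testing against a decoy similarly bounds its probability by $1/100+\sigma/\beta$. Hence every node other than $r,t$ lies on the adversary's path with probability less than $1/10$.

Take any predictor tree, with $r$–$t$ path $P$. Replacing a non-hub arc into a node outside $P$ by the hub arc gives a tree with strictly smaller expected loss. So a best response has the form $y(P)$. By Eq. (4), it minimizes $|P|-\mathbb E_{\mathbb Q}\operatorname{ov}(P,P')$.

For a short path this quantity is at most $9\Lambda$. Any other path contains a link, so $|P|\ge18\Lambda$. Its expected overlap is at most $(2|P|+1)/10$, and the quantity is at least $14.4\Lambda-0.1>9\Lambda$.

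**Step 4: the run.** There are four phases.

*Phase 1: decoys.* Suppose that both sets consist of $P_e$ and the same $i<100$ decoys. The unique optimal $\mathbb P$ equalizes their payoffs and gives $P_e$ probability $X\ge1/100$. The value is $\sigma-\beta X<-\sigma$. A new decoy pays zero, while every path through $g$ pays at most $\sigma-\mu X<0$. So the adversary adds a new decoy.

The new restricted value is zero. The previous $\mathbb P$ remains optimal and keeps all other known trees strictly below zero. Therefore $\mathbb Q$ is concentrated on the new decoy. The predictor adds the same decoy, with gain $\beta$. After 100 iterations, Steps 2 and 3 apply.

*Phase 2: variables.* Suppose that $p$ is unavailable and that the known constraints are $\mathsf E$ and the loaders of the available variables other than $e$. Then $G(7)\le1+8k+7\gamma\le N$, so $w\ge7$.

A missing loader has violation $w+1$, and every other constraint has violation at most $w$. If no loader is missing, then all $u_j>0$, and $\mathsf S$ is the only constraint with violation $w$. So the adversary adds a missing loader if there is one, and otherwise adds $\mathsf S$. Call the new constraint $F$, with offset $b\in\{0,1\}$.

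No variable of $F$ is available, so the level is now at most $-b$. Take the previous $\xi$ and increase $e$ until the mass is $N+\gamma b$. This vector has level $-b$ and satisfies Eq. (5), so it is optimal. All known constraints other than $F$ are strictly slack. Hence every optimal $\mathbb Q$ is supported on $F$ and the decoys.

The optimal predictor mixture just described uses $P_e$ and every decoy. These paths must therefore have equal expected overlap with $\mathbb Q$. This gives $\mathbb Q(F)=\alpha$, and the common overlap is $\mu\alpha$. A path $P_x$ has overlap $\mu\alpha$ plus $\alpha$ times the coefficient of $x$ in $F$. By Step 3, the predictor adds $P_x$ if $F=\mathsf L_x$, and $P_p$ if $F=\mathsf S$. Its gain is at least $\alpha>\sigma$.

At the end of this phase the predictor knows every short path. By Step 3, it never adds another tree.

*Phase 3: the constraints $\mathsf B_j$ and $\mathsf A_j$.* By Proposition 1, $N$ equals $G(10)$ when exactly the non-counter constraints are known. While no counter constraint is known, we therefore have $G(10)\le N$ and $w\ge10$. At every level $w\ge1$, the loaders are implied by $\mathsf S$, so we may ignore them.

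Suppose that no $\mathsf A$ constraint is known and that $\mathsf B_j$ is missing. Minimality of the mass gives $u_j=m_j=0$, so $\mathsf B_j$ has violation $w$. The $\mathsf A$ and $\mathsf C$ constraints have violation at most $w-1$. Thus all $\mathsf B_j$ are added first.

Now let $j$ be the least index with $\mathsf A_j$ missing. Minimality gives $z_j=0$. It also gives $u_j=0$, since $m_j$ satisfies $\mathsf B_j$ at a quarter of the cost. The variables with indices below $j$ form an independent copy of $\Pi_0$, so Eq. (2) gives $m_{j-1}\le1/3$. Thus $\mathsf A_j$ has violation at least $w-4/3$, whereas each counter constraint has violation at most $w-6$. So all the $\mathsf A$ constraints are added next.

*Phase 4: counting.* Suppose that the known counter constraints are $\mathsf C_0,\dots,\mathsf C_{a-1}$. For $w\in[9,10]$, Proposition 1 applies with $h=w-7$ and gives

$$G(w)=\frac{w+1}{\beta-\mu}+w+k(w-1)+\sum_j\lambda_j(1+z_j)+\gamma w.$$

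So $G(10)\ge N$. At $w=9$ we have $z_j\le3$, so $G(9)\le N-(k+1)+1<N$. The level therefore lies in $[9,10]$, and the variables are given by Eq. (2).

For $a<2^k-1$, the adversary adds $\mathsf C_a$, with gain at least $2\sigma$. For $a=2^k-1$, neither player can gain, and the run stops at an exact equilibrium with some level $w^*\ge9$. The run has at least $2^k$ iterations.

**Step 5: accuracy and size.** By Eq. (6), the game value is $-\mu\alpha-\alpha\sigma w^*$. In Phase 1 the worst-case payoff of $\mathbb P$ is zero, which exceeds this value by more than $\sigma$.

In each later iteration but the last, the largest violation $\nu$ satisfies $\nu\ge\max\{2,w-7\}$. The worst-case payoff of $\mathbb P$ then exceeds the game value by

$$\sigma\big(\nu-\alpha(w-w^*)\big)\ge\sigma(1-\alpha)\nu>\sigma.$$

In the original units, both excesses are greater than $\omega\sigma>\delta$.

The construction has $\mathcal O(k)$ segments and links, hence $\mathcal O(k\Lambda)=\mathcal O(k+k^2\delta)$ nodes. For a sufficiently small absolute constant $c$, the choice $k=\lfloor2c\kappa\rfloor\ge c\kappa$ gives at most $n$ non-root nodes. Pad the graph with nodes that have only a hub arc, which does not affect the game. Every node other than $t$ has in-degree at most four, so there are at most $5n$ arcs. ∎

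### A.3 Proof of Theorem 3

Note that $k\ge3$ and $\sigma\ge1/(145k)$. The tree of $\mathsf C'(i,Z)$ uses $r\to z_{i,1}$, back arcs into $o$ and into all $z_{j,l}$ with $j\in Z$, and cycle arcs elsewhere.

We prove the following claim, which implies the theorem by induction.

> Let $a<2^k-1$. Suppose that $\check{\mathcal T}$ consists of the initial set and $\mathsf C'_0,\dots,\mathsf C'_{a-1}$, and that $\hat{\mathcal T}$ is any superset of the initial set. Then the adversary's best response is $\mathsf C'_a$, with gain at least $59\sigma>25/n$.

**Step 1: payoffs.** Consider a tree with the single root arc $r\to s$. Let $D$ be the set of other nodes that it enters by non-cycle arcs. Its distance from the rotation at $x$ is

$$|D|+2-\mathbb 1(x\in D)-2\cdot\mathbb 1(x=s).$$

Write a mixture of rotations as $\sigma\xi$, where $\xi$ has one coordinate for each non-root node. By the table of scores, the tree of a constraint $F(\xi)\ge w+b_F$ pays

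$$2-M+\sigma(b_F-F(\xi)). \tag{7}$$

**Step 2: the covering program.** Fix $w\in[-1,0]$. Minimize $\|\xi\|_1$ over $\xi\ge0$ subject to the basic constraints and $\mathsf C'_0,\dots,\mathsf C'_{a-1}$.

The parameters $b_A=w+48$, $b_B=4(w+13)$ and $h=30+w/2$ satisfy the assumptions of Proposition 1. From its solution, keep $m_j$ and set

$$z_{j,l}=z_j,\qquad u_{j,l}=u_j/4,\qquad v_{j,l'}=w+32-z_j\ge0, \tag{8}$$

with all other coordinates zero. This vector is feasible, and all basic constraints are tight.

Give multiplier $(1-\lambda_j)/4$ to $\mathsf A_{j,l}$ and $\lambda_j$ to $\mathsf B_{j,l}$. Give $\lambda_j/2$ to $\mathsf C'(j,Z_j(a))$ whenever $a_j=1$. Let $q_{j,l}>0$ be the resulting load of $z_{j,l}$. Then $q_j:=\sum_lq_{j,l}$ is the load of $z_j$ in Appendix A.1. It equals one if $a_j=1$ and is smaller otherwise. Finally, give $\mathsf T_{j,l,l'}$ the multiplier

$$\frac{1-q_{j,l}}{4-q_j}\in(0,1/3].$$

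Every $u$, $m$ and $v$ variable now has load one. The load of $z_{j,l}$ is $q_{j,l}+3(1-q_{j,l})/(4-q_j)$, which equals one if $a_j=1$ and is smaller otherwise. Each $\rho_F$ has load at most $2/3$, the variable $o$ has load below $1/6$, and all other nodes have load zero. So Eq. (8) is optimal.

By complementary slackness, every optimum vanishes where the load is below one and is tight on the constraints with positive multipliers. Tightness of the $\mathsf T$ and $\mathsf B$ constraints makes the four copies of $z_j$ equal, and likewise those of $u_j$. The remaining equations give Eq. (2). So the optimum is unique.

Its mass is

$$V_a(w)=3k(w+32)+\sum_j\big[(1-\lambda_j)(w+48)+4\lambda_j(w+13)+\lambda_jz_j\big].$$

We have $V_a(0)\ge V_0(0)=1/\sigma$ and $V_a(-1)\le1/\sigma-4k+31/3<1/\sigma$. By continuity, fix $w\in[-1,0]$ with $V_a(w)=1/\sigma$.

**Step 3: the restricted game.** The vector $\sigma\xi$ from Eq. (8) is a mixture of initial rotations. By Eq. (7), it holds the trees of all known constraints to

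$$v^*:=2-M-\sigma w.$$

The rotations in $\check{\mathcal T}$ pay at most $2-M\le v^*$.

Let $Y$ be the sum of all multipliers, and divide them by $Y$ to obtain a mixture $\mathbb Q^*$ on $\check{\mathcal T}$. The dual objective equals $1/\sigma$. So against the rotation at $x$, this mixture earns

$$v^*+\frac{1-\operatorname{load}(x)}{Y}\ge v^*.$$

The $\mathsf T$ multipliers alone sum to $3k$. Hence $\mathbb Q^*$ enters each node by a non-cycle arc with probability at most $1/Y<1/2$. A predictor tree that contains $r\to x$ but is not the rotation at $x$ therefore has strictly larger expected loss than that rotation.

It follows that the restricted value is $v^*$ and that every optimal $\mathbb P$ is a mixture of rotations. By Eq. (7), $\mathbb P/\sigma$ is feasible in Step 2, and its mass is $1/\sigma$. So it is the vector in Eq. (8).

**Step 4: the best response.** Since $M$ is large, a best response has one root arc and no arc of score $-3M$. In particular, it enters every non-main node by its cycle arc. It has no skip arc, since replacing one by the cycle arc preserves the tree property and increases the payoff by at least $\sigma$.

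Let $r\to s$ be the root arc. The tree path from $s$ to $f$ uses no arc leaving $f$, so it follows the cycle. Back arcs cannot enter nodes on this path. Any set of back arcs into the other nodes gives a tree.

If $s=\rho_F$, the path contains $o$ and every $z_{j,l}$. The payoff is then $2-M+\sigma(b_F+n_F)\le2-M+54\sigma$.

If $s=z_{i,1}$, the available back arcs enter $o$ and the nodes $z_{j,l}$ with $j>i$. Using the arc into $o$ adds $60\sigma$ to the payoff. Using the arc into $z_{j,l}$ adds $\sigma(1/(2k)-z_j)$, which is positive if $a_j=0$ and negative otherwise. So the unique best tree with this root arc is $\mathsf C'(i,Z_i(a))$. Its gain is $2\sigma$ times the violation of $\mathsf C(i,Z_i(a))$.

By Proposition 1, the best of these trees is uniquely $\mathsf C'_a$. Its payoff is at least $2-M+60\sigma$, so it is the unique best response. Its gain is at least

$$59\sigma\ge\frac{59}{145k}>\frac{25}{n}.$$

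This proves the claim. ∎

### A.4 Proofs of Corollaries 4 and 5

In Appendix A.2, the initial tree and all best responses have one root arc. Restricting the players to such trees changes neither the runs nor the game value. In Appendix A.3, the initial trees and the adversary's responses have one root arc, and the claim allows any $\hat{\mathcal T}$ containing the initial set. This proves Corollary 4 and the first part of Corollary 5.

For the second part, let $y$ be a tree that is not yet cached. Give its arcs score $2n+1$ and all other arcs score zero. Then $y$ strictly dominates every other adversary tree, so the adversary adds it and $\mathbb Q$ is concentrated on it. The predictor then adds $y$ as well. Both gains are at least $1>\delta$, and the next iteration adds nothing. Repeating this for each missing tree produces the initial set. ∎
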